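\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LD}{\mathbf{D}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Sp}{\mathbf{S}}
\newcommand{\minQ}{\textsc{minQ}}

\title{A Short Correctness Proof for Reasoner-Free Query Optimization\\ in Sequential Model-Based Diagnosis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Sequential diagnosis} narrows down a set of competing fault explanations by posing \emph{queries} to an oracle. The main theorem of Rodler, Schmid and Schekotihin (2017) concerns queries made of sentences of the diagnosed knowledge base. It says that two searches, neither of which calls a reasoner, find a cheapest query among the most informative ones. Informativeness may be any function of the way a query splits the given minimal diagnoses, and cost any monotonic set function.

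We give a short, self-contained proof. It fixes an arbitrary query and shows that each search can follow it step by step. The theorem needs one correction: if several splits are equally informative, all of them must be passed to the second search. Otherwise the cost is guaranteed to be optimal only for the chosen split. We also give a short proof for the optional third phase, with cost optimality relative to the sentences that this phase generates. Small examples show that both qualifications are necessary, and that the authors' conjecture on canonical q-partitions is false.
\end{abstract}

\section{Introduction}

\textbf{Model-based diagnosis} explains the misbehavior of a system by naming parts of its model that cannot all be right \citep{reiter}. Usually several such explanations, called \emph{diagnoses}, fit the observations. \textbf{Sequential diagnosis} separates them by further measurements, or \emph{queries} \citep{dekleer}. A good query is informative, as rated by a measure $m$, and cheap to answer, as rated by a measure $c$.

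\medskip\noindent\textbf{The method} studied here is due to \citet{rss}, henceforth RSS. Phase P1 searches for a split of the known diagnoses that is best for $m$. Phase P2 searches for a cheapest query that produces this split. The main theorem of RSS (their Theorem~7) states that the two phases optimize first $m$ and then $c$ over all queries consisting of sentences of the knowledge base, without any logical reasoning. An optional phase P3 rewrites the query with the help of a reasoner.

\medskip\noindent\textbf{The existing proof} describes both search spaces exactly. It introduces canonical queries and canonical q-partitions, characterizes the latter, determines which of them are immediate neighbors, and identifies the minimal queries of each. This takes a chain of propositions and all seven lemmas of the appendix of RSS. Further facts, including the correctness of the hitting set search, come from \citet{rodler15}.

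\medskip\noindent\textbf{The new proof} needs no such description. To show that a search does not miss a query $Q$, it is enough to exhibit one step that stays compatible with $Q$. In P1 there is always a step that stays \emph{disjoint from} $Q$. In P2 there is always a step that stays \emph{inside} $Q$.

\medskip\noindent\textbf{Contributions.} We
\begin{enumerate}
\item prove the main theorem from the definitions in three short propositions, for the same logics, measures and searches as RSS, and without using any cited result (Theorem~\ref{thm:main});
\item correct its treatment of ties. The literal statement fails if P1 keeps only one of several best splits (Example~\ref{ex:tie}). Theorem~\ref{thm:main} gives the guarantee that holds in this case, and the full conclusion once P1 keeps them all;
\item prove the guarantees of P3, with cost and preferences optimized over subsets of the expanded query (Theorem~\ref{thm:p3}). The stronger claim about all queries in Theorem~8 of RSS does not hold (Example~\ref{ex:cost}), and neither does the conjecture that it assumes (Example~\ref{ex:conj}).
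\end{enumerate}

\noindent\textbf{Organization.} Sec.~\ref{sec:prelim} fixes the setting. Secs.~\ref{sec:overview}--\ref{sec:sol} contain the entire proof of the main theorem, and Secs.~\ref{sec:p3}--\ref{sec:sol3} treat P3. Sec.~\ref{sec:related} discusses related work and Sec.~\ref{sec:concl} concludes. Appendix~A proves one lemma that is used only for P3.

\section{Preliminaries}\label{sec:prelim}

All notions in this section are those of RSS. We write $U_X$ for the union of a collection $X$ of sets, and $\subset$ for proper inclusion.

\subsection{Knowledge Base Debugging}

A \emph{diagnosis problem instance} (DPI) $\langle\K,\B,P,N\rangle_R$ consists of a finite set $\K$ of possibly wrong sentences, a finite set $\B$ of trusted sentences, finite sets $P$ and $N$ of positive and negative test cases, and a set $R$ of requirements that includes consistency. Each test case is a set of sentences. We call a set of sentences \emph{faulty} if it violates a requirement in $R$ or entails a test case in $N$.

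\paragraph{Assumptions.} Entailment is extensive, monotonic and idempotent. Adding sentences to a faulty set leaves it faulty, and adding entailed sentences to a non-faulty set leaves it non-faulty. RSS use these properties throughout.

\begin{definition}[Diagnosis]
For $\D\subseteq\K$ let $\K^*_\D:=(\K\setminus\D)\cup\B\cup U_P$. The set $\D$ is a \emph{diagnosis} iff $\K^*_\D$ is not faulty. It is \emph{minimal} iff no proper subset of it is a diagnosis.
\end{definition}

From now on $\LD$ is a given set of at least two minimal diagnoses, the \emph{leading diagnoses}. Its members are pairwise incomparable under inclusion, and hence non-empty.

\subsection{Sequential Diagnosis}

\begin{definition}[Query, q-Partition]
For a set $Q$ of sentences let
\[
\LD^+(Q):=\{\D\in\LD\mid \K^*_\D\models Q\},\qquad
\LD^-(Q):=\{\D\in\LD\mid \K^*_\D\cup Q\text{ is faulty}\},
\]
and let $\LD^0(Q)$ contain the remaining members of $\LD$. The set $Q$ is a \emph{query} iff $\LD^+(Q)$ and $\LD^-(Q)$ are both non-empty. Its \emph{q-partition} is then $\langle\LD^+(Q),\LD^-(Q),\LD^0(Q)\rangle$.
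\end{definition}

The sets $\LD^+(Q)$ and $\LD^-(Q)$ are disjoint, since $\K^*_\D$ stays non-faulty when entailed sentences are added.

\section{Optimized Query Selection}

\subsection{The Addressed Problem}

A \emph{query selection measure} $m$ is any real function of a query that depends only on its q-partition. An example is \emph{split-in-half}, $m(Q)=\bigl||\LD^+(Q)|-|\LD^-(Q)|\bigr|+|\LD^0(Q)|$. A \emph{query cost measure} $c$ is a real function on finite sets of sentences. As RSS require for P2, it is monotonic: $X\subseteq Y$ implies $c(X)\le c(Y)$. Examples are the sum $c_\Sigma$ and the maximum $c_{\max}$ of non-negative sentence costs. The search space is
\[
\Sp:=\{Q\subseteq\K\mid Q\text{ is a query}\}.
\]

\begin{problem}[Optimal Query Selection]\label{prob}
\textbf{Given:} a DPI, $\LD$, $m$ and $c$. \textbf{Find:} among the queries that minimize $m$ over $\Sp$, one that minimizes $c$.
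\end{problem}

\subsection{The Algorithm and Its Correctness}

\subsubsection{Intuition and Overview}\label{sec:overview}

For $\A\subset\LD$ and $\D\in\LD\setminus\A$, the set $\D\setminus U_\A$ is the \emph{trait} of $\D$ at $\A$. A trait at $\A$ is \emph{minimal} if no other trait at $\A$ is properly contained in it. Every trait contains a minimal one.

Logic enters the main proof only through the first proposition. After it, both phases are statements about finite sets.

\begin{proposition}\label{prop:sets}
Let $Q\subseteq\K$.
\begin{enumerate}
\item[(a)] A diagnosis $\D\in\LD$ lies in $\LD^+(Q)$ if $Q\cap\D=\emptyset$, and in $\LD^-(Q)$ otherwise.
\item[(b)] Let $\emptyset\subset\A\subset\LD$. Then $Q$ is a query with $\LD^+(Q)=\A$ iff $Q$ is disjoint from $U_\A$ and meets every trait at $\A$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $Q\cap\D=\emptyset$, then $Q\subseteq\K^*_\D$, so $\K^*_\D\models Q$. Otherwise $\D\setminus Q\subset\D$, so $\K^*_\D\cup Q=\K^*_{\D\setminus Q}$ is faulty by the minimality of $\D$. This is (a). For (b), apply (a) and note that a set disjoint from $U_\A$ meets $\D$ iff it meets $\D\setminus U_\A$.
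\end{proof}

So a query $Q\in\Sp$ has the q-partition $\langle\A,\LD\setminus\A,\emptyset\rangle$, where $\A=\LD^+(Q)$. We write $m(\A)$ for the value of $m$ on this partition.

\subsubsection{Phase P1: Optimizing the Q-Partition}

P1 is a backtracking search that starts at $\A=\emptyset$. At a set $\A$, it groups the diagnoses in $\LD\setminus\A$ into classes of equal trait. If there is only one class, $\A$ has no successor. Otherwise the \emph{successors} of $\A$ are the sets $\A\cup\E$, where $\E$ is a class whose trait is minimal. This is the function $S_{\mathsf{next}}$ of RSS. At $\A=\emptyset$ it yields all singletons, and so it includes their $S_{\mathsf{init}}$. We call the non-empty sets reachable in this way \emph{states}.

\begin{proposition}\label{prop:p1}
The states are exactly the sets $\LD^+(Q)$ with $Q\in\Sp$.
\end{proposition}

\begin{proof}
Every reachable set $\A$ differs from $\LD$ and has only non-empty traits. This is true of $\emptyset$. A step that absorbs the class of a minimal trait $t$ leaves at least one other class, and it turns each other trait $t'$ into $t'\setminus t$, which is non-empty because $t$ is minimal. Hence, for a state $\A$, the union of its traits,
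\[
Q_\A:=U_\LD\setminus U_\A,
\]
is a query with $\LD^+(Q_\A)=\A$ by Prop.~\ref{prop:sets}(b).

Conversely, let $Q\in\Sp$. By Prop.~\ref{prop:sets}(a), $\LD^+(Q)$ consists of the leading diagnoses disjoint from $Q$. Suppose that the search has reached some $\A\subset\LD^+(Q)$, as it has at the start. Pick $\D\in\LD^+(Q)\setminus\A$ and a minimal trait $t\subseteq\D\setminus U_\A$, and let $\E$ be the class of $t$. Every member of $\E$ is contained in $U_\A\cup t$, which is disjoint from $Q$. Thus
\[
\A\subset\A\cup\E\subseteq\LD^+(Q)\subset\LD .
\]
In particular $\E$ is not the only class, so $\A\cup\E$ is a successor of $\A$. Repeating this step leads to $\LD^+(Q)$.
\end{proof}

A state is \emph{optimal} if it minimizes $m$ among all states. With threshold $t_m=0$, the P1 of RSS returns one optimal state. Indeed, it either stops at a state that attains the theoretical lower bound of $m$, or it exhausts the search and returns a best state seen. The order of the visits is irrelevant. We also consider \emph{P1 with ties}, which exhausts the same search and returns all optimal states.

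\subsubsection{Phase P2: Selecting a Query for a Q-Partition}

Given a state $\A$, P2 runs a uniform-cost hitting set search over the minimal traits at $\A$. Its queue initially holds the empty set. In each round it removes a set $H$ of least cost, taking one of least size if there are several. If $H$ meets every minimal trait, it is returned. Otherwise $H$ is \emph{expanded}: P2 picks a minimal trait $t$ disjoint from $H$ and inserts those sets $H\cup\{\alpha\}$, $\alpha\in t$, that have not been inserted before.

\begin{proposition}\label{prop:p2}
P2 returns a query $H^*$ of least cost among all $Q\in\Sp$ with $\LD^+(Q)=\A$. No proper subset of $H^*$ has the same q-partition.
\end{proposition}

\begin{proof}
Fix any $Q\in\Sp$ with $\LD^+(Q)=\A$; one exists by Prop.~\ref{prop:p1}. By Prop.~\ref{prop:sets}(b), $Q$ meets every trait. So expanding a subset of $Q$ always produces a larger subset of $Q$. Therefore, at the start of every round, a largest subset $H$ of $Q$ inserted so far is still in the queue.

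The queue thus never runs empty. As $\K$ has finitely many subsets, some $H^*$ is returned, and in that round $c(H^*)\le c(H)\le c(Q)$. Moreover $Q\subset H^*$ is impossible, for then $H$ would be smaller than $H^*$ and no more expensive, and would have been preferred.

Finally, $H^*$ consists of elements of traits, so it is disjoint from $U_\A$. It meets every minimal trait, and hence every trait. By Prop.~\ref{prop:sets}(b), it is a query with $\LD^+(H^*)=\A$.
\end{proof}

The preference for smaller sets is used only for the second claim.

\subsubsection{Solution Produced by Phases 1 and 2}\label{sec:sol}

\begin{theorem}\label{thm:main}
Let $m$ depend only on the q-partition and let $c$ be monotonic. Let P1 return a non-empty set $\mathfrak{A}$ of optimal states. Run P2 on each of them, and let $Q^*$ be a cheapest result. This computation calls no reasoner, and:
\begin{enumerate}
\item $Q^*\in\Sp$, and $Q^*$ minimizes $m$ over $\Sp$.
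\item $c(Q^*)\le c(Q)$ for every $Q\in\Sp$ with $\LD^+(Q)\in\mathfrak{A}$.
\item If $\mathfrak{A}$ contains all optimal states, then $Q^*$ solves Problem~\ref{prob}. This is always so for P1 with ties, and it is so for the original P1 whenever the optimal state is unique.
\end{enumerate}
\end{theorem}

\begin{proof}
Both phases use only set operations and values of $m$ and $c$. By Prop.~\ref{prop:p1}, a query $Q\in\Sp$ minimizes $m$ over $\Sp$ iff $\LD^+(Q)$ is an optimal state. Prop.~\ref{prop:p2} now gives 1 and 2, and these imply 3.
\end{proof}

This completes the proof of the main theorem. The proof in RSS identifies the $m$-optimal queries with the queries of a single q-partition, so what it establishes is Theorem~\ref{thm:main} for $|\mathfrak{A}|=1$. The condition in statement~3 cannot be omitted.

\begin{example}[Ties]\label{ex:tie}
Take propositional logic, $\K=\{a,\lnot a\}$, $\B=P=N=\emptyset$ and $R=\{\text{consistency}\}$. Let $\LD$ consist of the two minimal diagnoses $\{a\}$ and $\{\lnot a\}$. Then $\Sp=\{\{a\},\{\lnot a\}\}$. These two queries have different q-partitions, and both are optimal for split-in-half.

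The original P1 does not receive $c$ as an input, and it commits to one of the two q-partitions. Give the corresponding sentence cost $2$ and the other sentence cost $1$. Then P2 returns a query of cost $2$, whereas the solution of Problem~\ref{prob} costs $1$.\qed
\end{example}

\begin{remark}\label{rem:canonical}
The structural results of RSS are not needed above, but they follow at once. Their \emph{canonical query} for a seed $\A$ equals $Q_\A$, and their \emph{canonical q-partitions} are the q-partitions of such queries. By Prop.~\ref{prop:p1} and its proof, these correspond exactly to the states. So P1 is sound and complete for canonical q-partitions (their Theorem~6).

The same proof shows that every state properly containing a reachable set $\A$ contains a successor of $\A$. Distinct successors are incomparable, because they add disjoint classes. Hence the successors of $\A$ are exactly the minimal states properly containing $\A$, which is the content of their long Lemma~4.\qed
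\end{remark}

\subsubsection{Phase P3: Query Expansion and Contraction}\label{sec:p3}

Let $\A$ be an optimal state. P3 replaces P2 by two steps.

\paragraph{Step 1: Expansion.} Two calls of an entailment operator enlarge $Q_\A$ to a finite set $Q'$. The added sentences are consequences of $(\K\setminus U_\LD)\cup Q_\A\cup\B\cup U_P$, which equals $\K^*_{U_\A}$. We use only that
\[
Q_\A\subseteq Q'\qquad\text{and}\qquad \K^*_{U_\A}\models Q'.
\]
Call $X\subseteq Q'$ \emph{good} if $\K^*_\D\cup X$ is faulty for every $\D\in\LD\setminus\A$.

\begin{proposition}\label{prop:good}
A set $X\subseteq Q'$ is a query with q-partition $\langle\A,\LD\setminus\A,\emptyset\rangle$ iff it is good. Within $Q'$, supersets of good sets are good, and $Q'$ itself is good.
\end{proposition}

\begin{proof}
For $\D\in\A$ we have $\K^*_\D\supseteq\K^*_{U_\A}\models X$, so $\A\subseteq\LD^+(X)$. Goodness means $\LD\setminus\A\subseteq\LD^-(X)$. This gives the equivalence. Faultiness passes to supersets, and $Q_\A$ is good by the proof of Prop.~\ref{prop:p1}.
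\end{proof}

\paragraph{Step 2: Contraction.} The set $Q'$ is listed as $q_1,\dots,q_k$ and reduced by \minQ, a variant of \textsc{QuickXplain} \citep{junker}. Give $X\subseteq Q'$ the weight $w(X):=\sum_{q_i\in X}2^i$. Appendix~A states the procedure and proves the following known fact.

\begin{lemma}\label{lem:qx}
\minQ{} returns the good subset of $Q'$ of least weight, using fewer than $2k$ goodness tests.
\end{lemma}

\subsubsection{Solution Produced by Phase 3}\label{sec:sol3}

Conjecture~1 of RSS asserts that every q-partition with empty $\LD^0$ is canonical.

\begin{theorem}\label{thm:p3}
Let $\mathbf{G}$ be the set of subsets of $Q'$ with q-partition $\langle\A,\LD\setminus\A,\emptyset\rangle$, and let $Q^*$ be the output of P3.
\begin{enumerate}
\item $Q^*$ is a $\subseteq$-minimal member of $\mathbf{G}$.
\item $m(Q^*)\le m(Q)$ for all $Q\in\Sp$. If the conjecture holds for the given DPI and $\LD$, the same is true for all queries $Q$ with $\LD^0(Q)=\emptyset$.
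\item If $Q'$ is listed by increasing cost, then $Q^*$ minimizes $c_{\max}$ over $\mathbf{G}$. If the preferred sentences are listed first, then $Q^*$ contains only preferred sentences whenever some member of $\mathbf{G}$ does.
\item Step 2 makes at most $2k\,|\LD|\,(|R|+|N|)$ reasoner calls, each checking one requirement or one negative test case.
\end{enumerate}
\end{theorem}

\begin{proof}
By Prop.~\ref{prop:good} and Lemma~\ref{lem:qx}, $Q^*$ is the lightest member of $\mathbf{G}$. Proper subsets are lighter, which gives 1. Since $2^j$ exceeds the sum of all lower powers of $2$, no member of $\mathbf{G}$ ends earlier in the list than $Q^*$, which gives 3. Statement 2 follows from $m(Q^*)=m(\A)$, Prop.~\ref{prop:p1} and Remark~\ref{rem:canonical}. Statement 4 holds because a goodness test takes at most $|\LD|(|R|+|N|)$ calls.
\end{proof}

Theorem~8 of RSS assumes the conjecture and claims statement~3 for all queries with empty $\LD^0$, rather than for $\mathbf{G}$. That stronger claim fails even on instances where the conjecture holds.

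\begin{example}[Costs outside $Q'$]\label{ex:cost}
In Example~\ref{ex:tie} both splits of $\LD$ are states, so the conjecture holds there. Step~1 does not look at sentence costs. Say $Q_\A=\{a\}$; the other case is symmetric. As $Q'$ is finite, one of the sentences $a\land a,\ a\land a\land a,\dots$ lies outside it. Call this sentence $\beta$. Give $\beta$ cost $1$ and all other sentences cost $2$, and make $\beta$ the only preferred sentence. The query $\{\beta\}$ has the same q-partition as the output of P3, but it is cheaper and preferred.\qed
\end{example}

\begin{example}[The conjecture is false]\label{ex:conj}
Let $\B,P,N,R$ be as in Example~\ref{ex:tie}, and let
\[
\K=\{a\land b,\ \ a\land\lnot b,\ \ \lnot a\land b,\ \ \lnot a\land\lnot b\}.
\]
Each sentence is consistent, and any two are inconsistent. So the minimal diagnoses are the four sets $\K\setminus\{\alpha\}$ with $\alpha\in\K$. Let all four be leading. Any two of them cover $\K$, so by Prop.~\ref{prop:sets} every query in $\Sp$ has $|\LD^+(Q)|=1$.

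The query $\{a\}$, however, follows from each of the first two sentences and contradicts each of the last two. It splits $\LD$ into two halves with empty $\LD^0$, and this q-partition is not canonical. Its split-in-half value is $0$, whereas every state has value $2$.\qed
\end{example}

\section{Related Work}\label{sec:related}

The problem, the three phases and the notion of a trait are those of RSS, who build on \citet{rodler15,rodler16}. Prop.~\ref{prop:sets}(a) and its proof are theirs as well (their Propositions~8 and~9). The workshop version \citep{dx17} announces the same theorems and conjecture. \citet{singleton} summarize P1 and P2, including the description of queries as hitting sets of traits, and adapt the search to single-sentence queries. A later journal treatment is \citet{rodler23}. We have seen only its abstract, so our comparison of proofs and our corrections refer to RSS.

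The underlying combinatorics is familiar from formal concept analysis \citep{ganter}. Relate a diagnosis to the sentences of $\K$ that it omits. The states are then the extents other than $\emptyset$ and $\LD$, and the successor rule is a neighbor computation of the kind used by \citet{bordat} and \citet{lindig}. Hitting set descriptions of the minimal generators of a closed set are also known in that field \citep[see][]{jamison}. One could build a proof on this theory, but it would again pass through the characterization of neighbors and minimal generators. Our argument avoids both.

The technique of keeping a fixed solution within reach is not new. In Prop.~\ref{prop:p2} it is the usual argument for hitting set trees \citep{reiter} and best-first search \citep{hart}. The simplification comes from applying it to P1 as well, and from comparing directly with an arbitrary query of $\Sp$ in both phases. Lemma~\ref{lem:qx} is Theorem~1 of \citet{junker} in our notation, and \citet{rodler20} gives a detailed correctness proof of \textsc{QuickXplain}. The appendix is included only to keep this paper self-contained.

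\section{Conclusions}\label{sec:concl}

For queries drawn from the knowledge base, the minimality of the diagnoses reduces entailment to disjointness. P1 can then reach the q-partition of any such query by staying disjoint from it, and P2 can match its cost by staying inside it. For monotonic costs, and with all tied q-partitions retained, this proves that the two phases solve the optimal query selection problem. The optimality guarantees do not extend in general to queries built from arbitrary sentences, which can be both more informative and cheaper than those the algorithm finds.

\appendix
\section*{Appendix A: Proof of Lemma~\ref{lem:qx}}

The procedure $\minQ(X,L)$ takes a set $X\subseteq Q'$ and a non-empty segment $L$ of the list $q_1,\dots,q_k$ such that $X\cup L$ is good.
\begin{enumerate}
\item If $X$ is good, return $\emptyset$. Otherwise, if $|L|=1$, return $L$.
\item Split $L$ into a non-empty initial part $L_1$ and a non-empty remainder $L_2$.
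\item Compute $Y_2:=\minQ(X\cup L_1,L_2)$ and then $Y_1:=\minQ(X\cup Y_2,L_1)$. Return $Y_1\cup Y_2$.
\end{enumerate}
P3 calls $\minQ(\emptyset,Q')$. The usual formulation skips tests whose outcome is already known, which does not change the result.

\begin{proof}
Distinct sets have distinct weights. Let $Z$ be the lightest subset of $L$ such that $X\cup Z$ is good. We show by induction on $|L|$ that $\minQ(X,L)$ returns $Z$. This is clear if it returns in line~1.

Otherwise, the induction hypothesis applies to the first recursive call and shows that $X\cup L_1\cup Y_2$ is good. It therefore applies to the second call too, and $X\cup Y_1\cup Y_2$ is good. Since $X\cup L_1\cup(Z\cap L_2)$ is good, we have $w(Y_2)\le w(Z\cap L_2)$. Two different subsets of $L_2$ differ in weight by more than $w(L_1)$, so a strict inequality would make $Y_1\cup Y_2$ lighter than $Z$. Hence $Y_2=Z\cap L_2$. Then $Z\cap L_1$ is a candidate in the second call, so $w(Y_1)\le w(Z\cap L_1)$. It follows that $Y_1\cup Y_2=Z$.

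The recursion tree is binary with at most $k$ leaves, and each call makes one test.
\end{proof}

\end{document}
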